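\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{rmq}{Remark}

\DeclareMathOperator*{\argmin}{Argmin}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rk}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cn}{\mathbf{C}_n}
\newcommand{\Ip}{\mathbf{I}_p}
\newcommand{\Jt}{\widetilde{J}}
\newcommand{\cS}{\mathcal{S}}

\title{The length of the Smooth-Lasso regularization path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regularization path of the Smooth-Lasso (S-Lasso) in linear regression with $p$ covariates. We ask how many linear pieces it can have when only successive covariates interact, that is, when the Gram matrix is tridiagonal. The answer is $p^{\Theta(\log p)}$. There are never more than $p^{\log_2p+O(1)}$ pieces, and the adaptive S-Lasso can have $p^{(1/2-o(1))\log_2p}$ of them for an orthonormal design and any fixed positive fusion parameter. With equal weights, fusion has the opposite effect: on standardized tridiagonal designs with nonnegative correlations, the Lasso can have $p^{\Theta(\log p)}$ pieces, while the S-Lasso has polynomially many. We then turn to general quadratic penalties and classify all minor-closed families of interaction graphs. The worst case is polynomial, quasi-polynomial or exponential, and the two transitions occur exactly at paths and at chains of triangles.
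\end{abstract}

\section{Introduction}

Let $Y\in\R^n$ be observed in the regression model $Y=X\beta^*+\varepsilon$, where $X$ is an $n\times p$ matrix whose columns come in a meaningful order. We are interested in the estimator
\begin{equation}\label{eq:crit}
\hat\beta(\lambda)=\argmin_{\beta\in\R^p}\Big\{\|Y-X\beta\|_n^2+\lambda\sum_{j=1}^pw_j|\beta_j|+\mu\sum_{j=2}^p(\beta_j-\beta_{j-1})^2\Big\},
\end{equation}
where $\|a\|_n^2=n^{-1}\sum_ia_i^2$, $\mu\ge0$ and the weights $w_j$ are positive. With unit weights this is the \textit{Smooth-Lasso} (\textit{S-Lasso}) of Hebiri \cite{Hebiri}, and $\mu=0$ gives the Lasso \cite{Tib}. The same paper suggests a weighted version modeled on the adaptive Lasso \cite{Zou}. We call \textit{adaptive S-Lasso} the choice $w_j=|\hat\beta^{OLS}_j|^{-\gamma}$, where $\hat\beta^{OLS}$ is the least squares estimator and $\gamma>0$.

For fixed $\mu$, the path $\lambda\mapsto\hat\beta(\lambda)$ is piecewise linear, and the LARS algorithm \cite{LARS} spends one step on each piece. Remark~1 of \cite{Hebiri} and Remark~2 of \cite{HvdG} conclude that the path costs as much as one least squares fit. This presumes that there are about $p$ pieces. For arbitrary designs that is now known to fail, since Mairal and Yu \cite{MY} built Lasso paths with $(3^p+1)/2$ pieces (see also \cite{GJM}, and \cite{LS} for randomly perturbed designs). In their example, however, all pairs of covariates are correlated. The S-Lasso is meant for correlations between neighbors, and the model case in \cite{Hebiri,HvdG} is a tridiagonal Gram matrix. How long can the path be in that case, or even when the design is orthonormal?

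Earlier results on chains suggest a polynomial answer. A single convex quadratic program with a tridiagonal matrix and bounded variables is solved in $O(p^2)$ operations \cite{PH}. The one-dimensional Fused-Lasso path has $O(p)$ pieces \cite{TT}. In the work closest to ours, Bento, Furmaniak and Ray \cite{BFR} showed that weights raise this number to $\Theta(p^2)$ and no further. Paths for Stieltjes matrices, which include our matrices up to changes of sign, are studied in \cite{He}. For the path of \eqref{eq:crit} with a tridiagonal Gram matrix, we know of no earlier subexponential upper bound and no superpolynomial lower bound.

We prove that the worst case is $p^{\Theta(\log p)}$. This order of growth is familiar from parametric shortest paths, where the upper bound is due to Gusfield \cite{Gus} and the lower bound to Carstensen \cite{Car}; see \cite{GR} for a recent account. We borrow two ideas from that theory: halving the problem, and encoding digits in the parameter. Neither applies directly. Here the two halves communicate through real numbers, and we need a maximum principle to show that only polynomially many states matter at any one time. For the lower bound there is no graph to design, since the matrix is fixed and only $Y$ can be chosen.

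Section~\ref{sec:path} describes the path by its sign vectors. Section~\ref{sec:weights} gives the quasi-polynomial bounds, and Section~\ref{sec:equal} deals with equal weights. In Section~\ref{sec:ext} the chain is replaced by an arbitrary graph. The proofs are collected in two appendices.

\section{The S-Lasso path}\label{sec:path}

Let $\Cn=X'X/n$, and let $\Jt$ be the symmetric matrix with $\beta'\Jt\beta=\sum_{j\ge2}(\beta_j-\beta_{j-1})^2$. The path depends only on
$$K=\Cn+\mu\Jt,\qquad b=X'Y/n,\qquad W=\diag(w_1,\dots,w_p).$$
We suppose throughout that $K$ is positive definite, so that the path is unique and continuous. Every positive definite $\Cn$ and every $b$ arise from centered data with $n=p+1$. All our statements are deterministic.

Put $t=2/\lambda$, which we call the \textit{time}, and $u=t\hat\beta(\lambda)$. The optimality conditions read
\begin{equation}\label{eq:kkt}
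(Ku)_j+w_jz_j=tb_j,\qquad |z_j|\le1,\qquad z_j=\Sgn(u_j)\ \text{ if }u_j\ne0,
\end{equation}
for $j=1,\dots,p$. The vector $\Sgn(u)\in\{-1,0,1\}^p$ is said to be \textit{held} at time $t$. It is \textit{full} if it has no zero entry. We write $N$ for the number of linear pieces of the path on $(0,\infty)$, and $F$ for the number of full vectors held at some time.

\begin{lm}\label{lm:basic}
(i) Each sign vector is held on an interval of times. The linear pieces correspond one-to-one to the sign vectors whose interval has positive length.

(ii) A vector $s\in\{-1,1\}^p$ is held at time $t$ if and only if
\begin{equation}\label{eq:full}
\Sgn\big(K^{-1}(tb-Ws)\big)=s.
\end{equation}
Hence $F\le N$, and a small enough perturbation of $(K,b,W)$ does not decrease $F$.

(iii) If $D$ is diagonal and invertible, replacing $(K,b,W)$ by $(DKD,Db,|D|W)$ changes neither $N$ nor $F$.
\end{lm}

We shall use two assumptions on the design.
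\begin{itemize}
\item {\it Assumption (A1). Only successive covariates are correlated: $(\Cn)_{j,k}=0$ whenever $|j-k|>1$.}
\item {\it Assumption (A2). The covariates are standardized and neighbors are nonnegatively correlated: $(\Cn)_{j,j}=1$ and $(\Cn)_{j,j+1}\ge0$ for all $j$.}
\end{itemize}

\section{Length of the path when the weights vary}\label{sec:weights}

The results of this section and the next are proved in Appendix~A.

\subsection{Upper bound}

\begin{thm}\label{th:upper}
Let Assumption (A1) hold and put $k=\lceil\log_2p\rceil$. For all responses, all weights and all $\mu\ge0$,
$$N\le3\cdot2^{k^2+2k}=p^{\log_2p+O(1)}.$$
\end{thm}

The bound involves neither the condition number nor the size of the data. It covers the Lasso and, by absorbing the ridge term in $\Cn$, the Elastic-Net \cite{ZH}.

\subsection{Lower bound for orthonormal designs}

When $\Cn=\Ip$, the Lasso and the Elastic-Net act coordinate by coordinate. They have at most $p+1$ pieces whatever the weights. Any amount of fusion changes this.

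\begin{thm}\label{th:lower}
Fix $\mu>0$ and $\gamma>0$, and let $\Cn=\Ip$. For every large enough $p$ there is a response, with all $\hat\beta_j^{OLS}\neq0$, for which the adaptive S-Lasso satisfies
\begin{equation}\label{eq:lower}
N\ge F\ge p^{\frac12\log_2p-3\log_2\log_2p-c},
\end{equation}
where $c$ depends only on $\mu$.
\end{thm}

So the worst case has $\log N$ of order $(\log p)^2$, and no algorithm can list the pieces of the adaptive S-Lasso path in a number of operations polynomial in $p$.

\begin{rmq}[{\it Mechanism}]
In the construction, the signs of the coefficients spell out $L$ digits of $t$. A block of coordinates can read a digit only after the more significant digits have been subtracted from its input. These subtractions are carried out by other blocks, and the number of blocks doubles with each new digit. As a block of size $m$ reads a digit with $m+1$ values, the logarithm of the number of sign vectors can grow like $L^2$, while $\log p$ grows like $L$.
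\end{rmq}

\section{Length of the path when the weights are equal}\label{sec:equal}

We now take $W=\Ip$. With little or no fusion, standardizing the design does not shorten the worst path.

\begin{thm}\label{th:lasso}
For every large enough $p$ there are a design satisfying (A1)--(A2), a response and a number $\mu_0>0$ such that \eqref{eq:lower} holds with unit weights for all $\mu\in[0,\mu_0]$. Here $c$ is an absolute constant.
\end{thm}

A fixed $\mu>0$ rules out such examples. Define
$$\kappa=\max_I\ \lambda_{\max}(K_{I,I})\,\|(K_{I,I})^{-1}\|_\infty,$$
where $I$ runs over the intervals of $\{1,\dots,p\}$ and the norm is the largest absolute row sum.

\begin{thm}\label{th:poly}
Under Assumption (A1) and with unit weights, $N\le4\kappa p^3$. In particular:

(i) if $\Cn=\Ip$, then $N\le4(1+4\mu)p^3$;

(ii) if (A2) holds and $\mu>0$, then $N\le8(1+2\mu)(1+2p^2/\mu)p^3$.
\end{thm}

For orthonormal designs we can also say exactly when LARS never drops a covariate. The first half of the next statement is an instance of the known diagonal dominance criterion \cite{TT,Duan}.

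\begin{prop}\label{pr:threshold}
Let $\Cn=W=\Ip$. If $\mu\le3/4$, no coefficient returns to zero as $\lambda$ decreases, so that $N\le p+1$. If $\mu>3/4$ and $p$ is large enough, there is a response for which a coefficient changes sign along the path.
\end{prop}

\section{Extension and comparison}\label{sec:ext}

Table~\ref{tab} compares the Lasso with the S-Lasso. Its last two rows show that the fusion term can both create and remove superpolynomial paths.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Design & Weights & $\mu=0$ & fixed $\mu>0$\\ \hline
orthonormal & equal & $p+1$ & $O(p^3)$\\
orthonormal & adaptive & $p+1$ & $p^{\Theta(\log p)}$\\
(A1)--(A2) & equal & $p^{\Theta(\log p)}$ & $O(p^5)$\\ \hline
\end{tabular}
\caption{Worst-case number of linear pieces.}\label{tab}
\end{table}

As in \cite{Hebiri,HvdG}, the fusion term may be replaced by a general quadratic penalty $\beta'M\beta$, so that $K=\Cn+M$. The \textit{interaction graph} joins $i\ne j$ when $K_{i,j}\ne0$. It is natural to ask which graphs allow long regularization paths.

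A class $\mathcal G$ of graphs is \textit{minor-closed} if it is stable under deleting vertices or edges and under contracting edges. Let $N_{\mathcal G}(p)$ be the largest $N$ over all $(K,b,W)$ of dimension at most $p$ whose interaction graph is in $\mathcal G$. By Lemma~\ref{lm:basic}, restricting to unit weights gives the same number. The \textit{chain of triangles} $Z_k$ is the union of the triangles $\{2i-1,2i,2i+1\}$, $i=1,\dots,k$.

\begin{thm}\label{th:graphs}
Let $\mathcal G$ be a minor-closed class.

(i) If some path graph is not in $\mathcal G$, then $N_{\mathcal G}(p)\le p^{O(1)}$.

(ii) If $\mathcal G$ contains all path graphs but not all chains of triangles, then
$$p^{(1/2-o(1))\log_2p}\le N_{\mathcal G}(p)\le\exp\big((\log p)^{O(1)}\big).$$
For the class of forests, $N_{\mathcal G}(p)=p^{\Theta(\log p)}$.

(iii) If $\mathcal G$ contains all chains of triangles, then $2^{\lfloor(p-1)/2\rfloor}\le N_{\mathcal G}(p)\le3^p$.
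\end{thm}

The implicit constants depend on $\mathcal G$, and the proof is in Appendix~B. In this sense the chain of the S-Lasso is the only obstruction to a polynomial bound. Part (iii) also shows that Theorem~\ref{th:upper} fails for pentadiagonal matrices.

\section{Conclusion}

When only successive covariates interact, the longest S-Lasso path has $p^{\Theta(\log p)}$ pieces, and adaptive weights reach this order on an orthonormal design. With equal weights, a design satisfying (A1)--(A2) and a fixed $\mu>0$, the length is polynomial. Two quantities are left undetermined: the constant in front of $\log_2p$ in the exponent, which lies between $1/2$ and $1$, and the best degrees in Theorem~\ref{th:poly}. Our hard responses are finely tuned, and the lower bounds say nothing about typical data.

\section*{Appendix A.}

This appendix treats tridiagonal matrices, but Lemmas~\ref{lm:basic}--\ref{lm:max} hold for every positive definite $K$.

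\begin{proof}[Proof of Lemma~\ref{lm:basic}]
If $s$ has support $A$ and is held at time $t$, then $u_A=(K_{A,A})^{-1}(tb-Ws)_A$. The remaining conditions in \eqref{eq:kkt} are affine inequalities in $t$, so they define an interval. On it, $\hat\beta_A=(K_{A,A})^{-1}(b-\frac\lambda2Ws)_A$. If the interval has positive length, this affine function determines $A$, and its slope determines $s$. This proves (i). It also gives \eqref{eq:full}, which is an open condition, and (ii) follows. For (iii), replace $u$ by $D^{-1}u$.
\end{proof}

For $U\subset\{1,\dots,p\}$, call $u\in\R^p$ a \textit{solution on $U$} at time $t$ if \eqref{eq:kkt} holds for all $j\in U$. The coordinates outside $U$ then act as free boundary values. Let $\cS_t(U)$ be the set of vectors $\Sgn(u_U)$ obtained in this way, and let $\cS(U)=\bigcup_t\cS_t(U)$. The next lemma is the form of Gusfield's argument that we need.

\begin{lm}\label{lm:glue}
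Let $U_1,\dots,U_r$ be a partition of $U$. If $|\cS(U_i)|\le A$ and $|\cS_t(U_i)|\le B$ for all $i$ and $t$, then $|\cS(U)|\le rAB^{r-1}$.
\end{lm}

\begin{proof}
The pairs $(t,u)$ such that $u$ is a solution on $U_i$ at time $t$ with given signs $\sigma$ on $U_i$ form a convex set. So $\{t:\sigma\in\cS_t(U_i)\}$ is an interval.

For each $s\in\cS(U)$ pick a time $t_s$ with $s\in\cS_{t_s}(U)$, and let $\tau_i(\sigma)=\min\{t_s:s_{U_i}=\sigma\}$. Given $s$, choose $i$ for which $\tau=\tau_i(s_{U_i})$ is largest. For every $l$ we have $\tau_l(s_{U_l})\le\tau\le t_s$, and therefore $s_{U_l}\in\cS_\tau(U_l)$. There are at most $rA$ choices for $(i,s_{U_i})$. They determine $\tau$, which leaves at most $B$ choices for each other part.
\end{proof}

\begin{lm}\label{lm:max}
Let $\delta$ be the difference of two solutions on $U$ at the same time. If $B\subset U$ and $\delta_B\ne0$, there are $j\in B$ and $i\notin B$ with $K_{j,i}\delta_j\delta_i<0$.
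\end{lm}

\begin{proof}
The subdifferential of $|\cdot|$ is monotone, so $\delta_j(K\delta)_j\le0$ for $j\in U$. Summing over $B$ gives
$$\delta_B'K_{B,B}\delta_B+\sum_{j\in B,\,i\notin B}K_{j,i}\delta_j\delta_i\le0,$$
and the first term is positive.
\end{proof}

We also use the Sauer--Shelah lemma \cite{Sauer}. Three coordinates are \textit{shattered} by a subset of $\{0,1\}^q$ if all eight patterns occur on them. A subset that shatters no three coordinates has at most $1+q+\binom q2$ elements.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By Lemma~\ref{lm:basic}(iii) we may assume $K_{j,j+1}\le0$ for all $j$. We first show that
\begin{equation}\label{eq:width}
|\cS_t(I)|\le4m^2\quad\text{for every interval $I$ of $m$ indices and every $t$.}
\end{equation}
Encode $\Sgn(u_I)$ by the $2m$ bits $\mathbb I(u_j\ge0)$ and $\mathbb I(u_j>0)$, $j\in I$. Suppose that three bits, at sites $j_1\le j_2\le j_3$, are shattered. The solutions giving the patterns $(0,1,0)$ and $(1,0,1)$ have a difference $\delta$ that is positive at $j_2$ and negative at $j_1$ and $j_3$. Let $B$ be the maximal interval containing $j_2$ on which $\delta>0$. Then $B\subset I$, and $K_{j,i}\delta_j\delta_i\ge0$ for all $j\in B$ and $i\notin B$. This contradicts Lemma~\ref{lm:max}. Hence $|\cS_t(I)|\le2m^2+m+1$, which gives \eqref{eq:width}.

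Let $A_k$ be the largest $|\cS(I)|$ over intervals of at most $2^k$ indices. Then $A_0\le3$. Cutting an interval in two, Lemma~\ref{lm:glue} and \eqref{eq:width} give $A_{k+1}\le2\cdot4^{k+1}A_k$. Thus $A_k\le3\cdot2^{k^2+2k}$, and $N\le A_k$ when $p\le2^k$.
\end{proof}

For the lower bound we first solve a one-directional version of \eqref{eq:full}.

\begin{lm}\label{lm:counter}
There is an absolute constant $C$ with the following property. For $L\ge1$ and $q=L2^{L+1}$, there are reals $\alpha_1,\dots,\alpha_q$ and positive $\omega_1,\dots,\omega_q$ with $\sum_i\omega_i\le2^{CL^2}$, such that at least $2^{L^2/2}$ vectors $s\in\{-1,1\}^q$ satisfy
\begin{equation}\label{eq:tri}
s_j\Big(\alpha_jt-\sum_{i\le j}\omega_is_i\Big)\ge1,\qquad j=1,\dots,q,
\end{equation}
for some $t=t(s)>0$.
\end{lm}

\begin{proof}
\textit{Slopes.} An integer $0<g<2^L$ has \textit{level} $l(g)=l\in\{1,\dots,L\}$ if it is an odd multiple of $2^{l-1}$. Put $g^\pm=g\pm2^{l(g)-1}$. Let $a_0=0$ and $a_{2^L}=1$, and define, by decreasing level,
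$$\Delta_g=a_{g^+}-a_{g^-},\qquad\sigma_g=\Sgn(\Delta_g),\qquad a_g=a_{g^+}+\sigma_g.$$
The increments of $a$ over the two halves of $[g^-,g^+]$ are $\Delta_g+\sigma_g$ and $-\sigma_g$. Hence $1\le|\Delta_g|\le L$ and $|a_g|\le L+1$. The intervals $[h^-,h^+]$ with $l(h)=m$ tile $[0,2^L]$, so the sum
$$\phi_m(g)=\sum_{h<g,\ l(h)=m}\Delta_h$$
telescopes to one of the values of $a$. In particular
\begin{equation}\label{eq:tele}
|\phi_m(g)|\le L+1,\qquad\phi_m(g)=a_g\ \text{ if }m<l(g),\qquad\phi_{l(g)}(g)=a_{g^-}.
\end{equation}

\textit{Digits.} For $l=1,\dots,L$, let $d_l$ be any even integer in $[-2^l,2^l]$, and let $R_l$ be the set of the $2^l$ odd integers in this interval. Note that $\sum_{r\in R_l}\Sgn(d_l-r)=d_l$. Put
$$\epsilon=\frac1{(L+1)2^{L+3}},\qquad t=1+\sum_{l=1}^Ld_l\epsilon^l\ \ge\ \frac12.$$
The \textit{switches} are the $L2^L$ pairs $(g,r)$ with $r\in R_{l(g)}$, in lexicographic order. Set
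$$\alpha_{g,r}=a_g,\qquad\omega_{g,r}=|\Delta_g|\epsilon^{l(g)},\qquad s_{g,r}=\sigma_g\Sgn(d_{l(g)}-r).$$
The signs determine the digits, so we obtain $\prod_l(2^l+1)\ge2^{L^2/2}$ distinct sign vectors.

Fix a switch $(g,r)$ and let $l=l(g)$. For each $h$ we have $\sum_\rho\omega_{h,\rho}s_{h,\rho}=\Delta_h\epsilon^{l(h)}d_{l(h)}$. Therefore
\begin{align*}
a_g(t-1)&-\sum_{(h,\rho)\le(g,r)}\omega_{h,\rho}s_{h,\rho}\\
&=\sum_{m=1}^L\big(a_g-\phi_m(g)\big)\epsilon^md_m-\Delta_g\epsilon^l\Big(d_l-\sum_{\rho\in R_l,\,\rho>r}\Sgn(d_l-\rho)\Big).
\end{align*}
By \eqref{eq:tele}, the terms with $m<l$ vanish and $a_g-\phi_l(g)-\Delta_g=\sigma_g$. The terms with $m>l$ add up to some $E$ with $|E|\le2(L+1)2^L\cdot2\epsilon^{l+1}=\epsilon^l/2$. So the right-hand side equals $\sigma_g\epsilon^l\psi(d_l)+E$, where
$$\psi(x)=x+|\Delta_g|\sum_{\rho\in R_l,\,\rho>r}\Sgn(x-\rho).$$
Since $\psi(x)-x$ is nondecreasing, $\Sgn(d_l-r)(\psi(d_l)-\psi(r))\ge1$. Let $c_{g,r}=a_g+\sigma_g\epsilon^l\psi(r)$. This number does not depend on the digits, and $|c_{g,r}|\le L+2$. Numbering the switches by $j$, we have shown that
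$$s_j\Big(\alpha_jt-c_j-\sum_{i\le j}\omega_is_i\Big)\ge\epsilon^L/2.$$

\textit{Offsets.} Put $c_0=0$, and move each other $c_j$ by at most $\epsilon^L/4$ so that $c_j\ne c_{j-1}$. Just before switch $j$, insert a new site with weight $|c_j-c_{j-1}|$ and constant sign $\Sgn(c_j-c_{j-1})$. The new sites contribute exactly $c_j$ to the sum at switch $j$. Give each new site a very large slope $\alpha$ of its own sign. Since $t\ge1/2$, all $q$ inequalities \eqref{eq:tri} now hold with $\epsilon^L/4$ in place of $1$. Each weight is at most $2L+6$. It remains to multiply all slopes and weights by $4\epsilon^{-L}=2^{O(L^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Here $K=\Ip+\mu\Jt$ and $\hat\beta^{OLS}=b$. Let $G=K^{-1}$, and define
\begin{equation}\label{eq:f}
f_0=f_1=1,\qquad f_{j+1}-2f_j+f_{j-1}=f_j/\mu.
\end{equation}
Then $f_{j+1}\ge(1+1/\mu)f_j$ for $j\ge1$. Each column of $G$ obeys this recursion above the diagonal, and the reflected recursion below it. As $G$ is symmetric, $G_{i,j}=f_ih_j$ for $i\le j$, where $h_j=G_{1,j}=G_{1,1}f_{p+1-j}/f_p$ is positive and decreasing. Thus, for all $v$, $W$ and $s$,
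\begin{equation}\label{eq:green}
\frac{(tv-GWs)_j}{h_j}=\frac{v_j}{h_j}\,t-\sum_{i\le j}f_iw_is_i-\sum_{i>j}\theta_{j,i}f_iw_is_i,
\end{equation}
where $0<\theta_{j,i}=f_jh_i/(f_ih_j)\le(1+1/\mu)^{-(i-j)}$.

Take $L,q,\alpha,\omega$ from Lemma~\ref{lm:counter}. Let $D\ge3$ be the least integer with $(1+1/\mu)^{-D}2^{CL^2}\le1/2$, and suppose that $p>qD$. Call $D,2D,\dots,qD$ the \textit{main sites}. For $k=1,\dots,q$, set
$$w^0_{kD}=\omega_k/f_{kD},\qquad v^0_{kD}=h_{kD}\alpha_k,$$
and choose $v^0_{kD-1}$ so that $(Kv^0)_{kD}=(w^0_{kD})^{-1/\gamma}$. All other entries of $w^0$ and $v^0$ are zero. Let $e_j=0$ at the main sites. At any other site let $e_j=(-1)^k$, where $k$ is the number of main sites before $j$. The two neighbors of a main site carry opposite values of $e$, so $(Ke)_j=0$ at the main sites. Elsewhere $e_j(Ke)_j\ge1$.

Choose the response so that $b=K(v^0+Re)$, and let $R\to\infty$. The adaptive weights $w_j=|b_j|^{-\gamma}$ equal $w^0_j$ at the main sites and tend to $0$ elsewhere. Take a pair $(s,t)$ from Lemma~\ref{lm:counter}, place $s$ on the main sites, and extend it by $s_j=e_j$. We have
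$$K^{-1}(tb-Ws)=tv^0+tRe-GWs.$$
Away from the main sites, this vector has the signs of $e$ for large $R$. At a main site $j$, \eqref{eq:tri} and \eqref{eq:green} show that $s_j/h_j$ times its $j$-th entry has a limit of at least $1-1/2$. So for large $R$, condition \eqref{eq:full} holds for all of these finitely many pairs, and $F\ge2^{L^2/2}$.

Finally $qD<C_\mu L^32^L$ for a constant $C_\mu\ge1$. We may therefore take $L=\lfloor\log_2p-3\log_2\log_2p-\log_2C_\mu\rfloor$, which gives \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lasso}]
Apply Theorem~\ref{th:lower} with $\mu=\gamma=1$ in dimension $m=\lfloor p/2\rfloor$, and rescale to unit weights by Lemma~\ref{lm:basic}(iii). Call the resulting tridiagonal problem $(K,b)$. On $\R^{2m}$, with coordinates ordered as $x_1,y_1,\dots,x_m,y_m$, let $P$ and $Q$ be the symmetric matrices of the forms
$$\sum_j(x_j-y_j)^2\qquad\text{and}\qquad\sum_jK_{j,j}x_jy_j+2\sum_{j<m}K_{j,j+1}y_jx_{j+1}.$$
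Then $P+\eta Q$ is tridiagonal with unit diagonal. Let $E:\R^m\to\R^{2m}$ repeat each coordinate twice. The kernel of $P$ is the range of $E$, and $E'QE=K$. Block inversion along $\ker P$ and its orthogonal complement shows that $P+\eta Q$ is positive definite for small $\eta>0$, and that $\eta(P+\eta Q)^{-1}\to EK^{-1}E'$ as $\eta\to0$. Hence
$$\eta(P+\eta Q)^{-1}(tEb-Es)\longrightarrow2EK^{-1}(tb-s).$$
For small $\eta$, every full vector $s$ held in $(K,b)$ thus gives a full vector $Es$ held in $(P+\eta Q,Eb)$.

If $p$ is odd, append an uncorrelated standardized covariate with $b_p$ large. Change the signs of some covariates to obtain (A2), and take the resulting matrix as $\Cn$. By Lemma~\ref{lm:basic}(ii), adding $\mu\Jt$ does not decrease $F$ when $\mu$ is small. Passing from $m$ to $p$ in \eqref{eq:lower} only changes $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
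For an interval $I$, let $F_I$ count the full vectors held in the smaller problem $(K_{I,I},b_I)$. Put $G=(K_{I,I})^{-1}$, $v=Gb_I$, $\Gamma=\|G\|_\infty$ and $\Lambda=\lambda_{\max}(K_{I,I})$. Let $\chi$ be truncation to $[-\Gamma,\Gamma]$, and let $\Phi(t)=\sum_j|\chi(tv_j)|$, so that $0\le\Phi\le p\Gamma$.

Suppose that full vectors $s\ne\tilde s$ are held at times $t<\tilde t$, and put $\delta=\tilde s-s$. If $\delta_j\ne0$, then \eqref{eq:full} gives
$$\tilde s_j\big(\tilde tv_j-(G\tilde s)_j\big)>0>\tilde s_j\big(tv_j-(Gs)_j\big).$$
The map $\chi$ is nondecreasing and fixes the entries of $Gs$ and $G\tilde s$. So $\tilde s_j(\chi(\tilde tv_j)-\chi(tv_j))\ge\frac12\delta_j(G\delta)_j$ for these $j$. Summing, we get
$$\Phi(\tilde t)-\Phi(t)=\sum_j|\chi(\tilde tv_j)-\chi(tv_j)|\ge\tfrac12\delta'G\delta\ge2/\Lambda.$$
It follows that $F_I\le1+\kappa p/2$.

We now charge each knot to an interval, in the spirit of \cite{BFR}. Let $t_0$ separate two pieces. Their sign vectors differ at some $j$, and $u_j(t_0)=0$ by continuity. On one of the two pieces the sign vector $s$ has $s_j\ne0$. Let $I$ be the maximal interval containing $j$ on which $s$ has no zero. Since $K$ is tridiagonal, $u_I=(K_{I,I})^{-1}(tb_I-s_I)$ on that piece. So in the smaller problem, $s_I$ is held inside the piece but not at $t_0$, and $t_0$ is one of the two endpoints of its time interval. As $\kappa\ge1$,
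$$N\le1+2\sum_IF_I\le1+p(p+1)(1+\kappa p/2)\le4\kappa p^3.$$

In case (i), $\Lambda\le1+4\mu$. In each row of $K_{I,I}$ the diagonal entry exceeds the sum of the other absolute values by at least $1$, so $\Gamma\le1$.

In case (ii), $2\Ip-\Cn$ is conjugate to $\Cn$ by $\diag((-1)^j)$. So $\lambda_{\max}(\Cn)\le2$ and $\Lambda\le2+4\mu$. We have $\mathbf1'\Cn\mathbf1\ge p$, and $\|x-x_j\mathbf1\|_2^2\le p^2x'\Jt x$ for all $x$ and $j$. Hence
$$\sqrt p\,|x_j|\le(x'\Cn x)^{1/2}+\sqrt2\,p\,(x'\Jt x)^{1/2}\le(1+2p^2/\mu)^{1/2}(x'Kx)^{1/2}.$$
Now $G_{j,j}$ is the maximum of $x_j^2/x'Kx$ over the nonzero $x$ supported in $I$. So the diagonal entries of $G$, and with them all its entries, are at most $(1+2p^2/\mu)/p$ in absolute value. Thus $\Gamma\le1+2p^2/\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:threshold}]
The case $\mu=0$ is clear. For $\mu>0$, the matrix $G=K^{-1}$ has positive entries, and its rows sum to $1$ because $K\mathbf1=\mathbf1$. With $f$ as in \eqref{eq:f}, put $\ell_j=\mu(1-f_{j-1}/f_j)$. The equation $(KG)_{j,j}=1$ reads $1/G_{j,j}=1+\ell_j+\ell_{p+1-j}$. Also $\ell_1=0$ and $\ell_{j+1}=\mu(1+\ell_j)/(1+\ell_j+\mu)$, so $\ell_j$ increases strictly to the positive root of $\ell^2+\ell=\mu$. Hence $G_{j,j}>(1+4\mu)^{-1/2}$, and the middle diagonal entry tends to this value as $p\to\infty$.

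If $\mu\le3/4$, then $\varrho=\max_j(1-G_{j,j})/G_{j,j}<1$. Put $\zeta=b-K\hat\beta$ and
$$\xi_j=\zeta_j+\hat\beta_j/G_{j,j}=\Big((Gb)_j-\sum_{i\ne j}G_{j,i}\zeta_i\Big)\Big/G_{j,j}.$$
Then $\zeta_j$ is the truncation of $\xi_j$ to $[-\lambda/2,\lambda/2]$, and $\hat\beta_j\ne0$ exactly when $|\xi_j|>\lambda/2$. For two values $\lambda$ and $\tilde\lambda$,
$$\|\xi-\tilde\xi\|_\infty\le\varrho\|\zeta-\tilde\zeta\|_\infty\le\varrho\max\big(\|\xi-\tilde\xi\|_\infty,|\lambda-\tilde\lambda|/2\big).$$
So $\|\xi-\tilde\xi\|_\infty\le|\lambda-\tilde\lambda|/2$, and $|\xi_j|-\lambda/2$ cannot decrease as $\lambda$ decreases.

If $\mu>3/4$ and $p$ is large, some $G_{j,j}<1/2$. Take $b=Kv$, where $v_j=(1-2G_{j,j})/4$ and $v_i=1$ for $i\ne j$. The vector with $s_j=-1$ and all other entries $1$ satisfies \eqref{eq:full} at $t=2$. On the other hand, $\hat\beta_j\to v_j>0$ as $\lambda\to0$.
\end{proof}

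\section*{Appendix B.}

This appendix proves Theorem~\ref{th:graphs}. The induction needs several parameters; bounds of a similar form are known for shortest paths with several parameters \cite{GR,BFP}. Replace $tb$ in \eqref{eq:kkt} by an affine function $b(\theta)$ of $\theta\in\R^d$. Let $n_d(H)$ be the largest number of sign vectors obtained as $\theta$ varies, over all such problems with interaction graph $H$. Then $N\le n_1(H)$.

We define the \textit{rank} $\rk H$ of a graph recursively. The graph with no vertex has rank $0$. A graph $H$ has rank at most $r\ge1$ if some vertex set $T$ induces a forest, and every component of $H-T$ has rank at most $r-1$ and at most one neighbor in $T$. The rank of a graph is the largest rank of its components.

\begin{lm}\label{lm:rank}
The rank of a graph with no $Z_k$ minor is bounded by a function of $k$.
\end{lm}

\begin{proof}
We first note that if every component of $H-B$ has at most one neighbor in $B$, then
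\begin{equation}\label{eq:sum}
\rk H\le\rk H[B]+\rk(H-B).
\end{equation}
This is clear when $B$ is empty. Otherwise let $T$ witness the rank of $H[B]$. A component of $H-T$ is either a component of $H-B$, or a component of $H[B]-T$ together with the components of $H-B$ attached to it. In both cases it has at most one neighbor in $T$, and \eqref{eq:sum} follows by induction on $\rk H[B]$.

The graph $Z_k$ is a minor of the $2\times2k$ grid. By \cite[Theorem~1]{Ladder}, graphs that exclude this grid as a minor can be colored with a bounded number of colors so that, in every connected subgraph without a cutvertex, some color occurs exactly once. We argue by induction on the number $m$ of colors. Suppose that $r$ bounds the rank of the graphs with no $Z_k$ minor that have such a coloring with $m-1$ colors ($r=0$ if $m=1$). Let $H$ be such a graph with $m$ colors, which we may assume connected. Each block of $H$ has a vertex of unique color. Removing it shows that every induced subgraph of a block has rank at most $r+1$.

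Fix a root in $H$. All paths from the root to a vertex $x$ use edges of the same sequence of blocks. Let $c(x)$ count the $2$-connected blocks in this sequence. In each of them the entry and exit vertices are distinct and lie on a common cycle. So $Z_{c(x)}$ is a minor of $H$, and $c(x)<k$. Put $x$ in layer $2c(x)-1$ if the last block of the sequence is $2$-connected, and in layer $2c(x)$ otherwise. The components of an odd layer are blocks with their entry vertex removed. An even layer induces a forest, since its edges are bridges. Each component of a layer has at most one neighbor in the lower layers. Adding the layers one at a time, \eqref{eq:sum} gives $\rk H\le(2k-1)(r+1)$.
\end{proof}

\begin{lm}\label{lm:tame}
For fixed $r$ and $d$, graphs of rank at most $r$ with at most $p$ vertices satisfy $n_d(H)\le\exp((\log p)^{O(1)})$. Forests satisfy $n_1(H)\le p^{O(\log p)}$.
\end{lm}

\begin{proof}
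We use induction on $r$, for all $d$ at once. Let $T$ witness the rank. We may assume that $T$ is not empty, since otherwise $\rk H\le r-1$. After changes of sign, $K_{i,j}\le0$ on the edges of the forest $T$. Assign each component of $H-T$ to its neighbor in $T$, or to any vertex of $T$ if it has none. Let $P_j$ be the union of the components assigned to $j$, and put
$$\nu=3\max_{j\in T}n_{d+1}(H[P_j]).$$
By induction $\log\nu\le(\log p)^{O(1)}$. If $H$ is a forest, we take for $T$ all its vertices, and $\nu=3$.

For $U\subset T$, let $\bar U=U\cup\bigcup_{j\in U}P_j$, and let $\partial U$ be the set of neighbors of $U$ in $T\setminus U$. Call $U$ \textit{admissible} if $|\partial U|\le2$. In a solution on $\bar U$ with $j\in U$, the vector $u_{P_j}$ solves a problem on $H[P_j]$ with parameters $(\theta,u_j)$. So the sign vector on $\{j\}\cup P_j$ is a function of $(\theta,u_j)$ with at most $\nu$ values and with convex level sets. For fixed $\theta$, it is thus determined by fewer than $\nu$ bits, each a nondecreasing function of $u_j$.

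\textit{Step 1. For fixed $\theta$ and admissible $U$, there are at most $(p\nu)^2$ sign vectors on $\bar U$.}
Let $\delta$ be the difference of two solutions on $\bar U$, with $\delta_j\ne0$ for some $j\in U$. The component $B$ of $j$ in $\{i\in T:\delta_i\delta_j>0\}$ must meet $\partial U$. Otherwise $B\subset U$, and Lemma~\ref{lm:max} fails for $\bar B$, because all edges leaving $\bar B$ are edges of $T$.

Suppose that three bits, at sites $j_1,j_2,j_3$, are shattered. For each $a$, some $\delta$ is positive at $j_a$ and negative at the other two sites. So we can write $\partial U=\{x_a,y_a\}$, in such a way that the path $[j_a,x_a]$ of $T$ exists and is disjoint from the paths joining the other two sites to $y_a$. Two of the $x_a$ coincide, say $x_1=x_2=x$ and $y_1=y_2=y$. Then
$$[j_1,x]\cap[j_2,y]=\emptyset\qquad\text{and}\qquad[j_2,x]\cap[j_1,y]=\emptyset.$$
These four paths lie in one tree. An edge that separates $[j_1,x]$ from $[j_2,y]$ belongs to both $[j_2,x]$ and $[j_1,y]$, which is a contradiction. The Sauer--Shelah lemma gives the claim.

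\textit{Step 2. An admissible $U$ splits into at most $35$ parts, each a singleton or an admissible set of size at most $|U|/2$.}
Choose $c\in U$ such that all components of $U-c$ have size at most $|U|/2$. Let $S$ be the set $\partial U\cup\{c\}$, to which we add its median if it consists of three vertices of one tree. A component of $U\setminus S$ has all its $T$-neighbors in $S$. It has at most two of them, for otherwise it would contain the median of three vertices of $S$, and such a median lies in $S$.

As $|S|\le4$, the components fall into at most $11$ classes according to their set of neighbors. Within each class, merge parts as long as the size stays at most $|U|/2$. At most three parts per class remain, and they are admissible. The at most two vertices of $S\cap U$ are kept as singletons.

\textit{Step 3. Counting.}
For $0\le e\le d$, let $A_e(m)$ be the largest number of sign vectors of solutions on $\bar U$ when $\theta_1,\dots,\theta_e$ vary and the other parameters are fixed. Here $U$ is a singleton or an admissible set of size at most $m$. We know that $A_e(1)\le\nu$ and $A_0(p)\le(p\nu)^2$. The proof of Lemma~\ref{lm:glue} uses only convexity, so it applies with $\theta_e$ as the time and $\theta_1,\dots,\theta_{e-1}$ as additional free variables. With Step~2 it yields
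$$A_e(2m)\le35\,A_e(m)\,A_{e-1}(p)^{34}.$$
Hence $\log A_d(p)=O\big((\log p)^d\log(p\nu)\big)$. Taking $U=T$ proves both statements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:graphs}]
(i) Depth-first search forests of the graphs in $\mathcal G$ have bounded height. We show by induction on the height that $n_d(H)$ is polynomial in the number of vertices, for every fixed $d$. If $H$ is connected with root $v$, treating $u_v$ as a new parameter gives $n_d(H)\le3n_{d+1}(H-v)$, and $H-v$ has a search forest of smaller height.

Now let $H$ have components $H_i$. Each sign vector of $H_i$ is held on a set of parameters described by at most $2|H_i|$ affine inequalities. So the sign vector on $H$ is determined by the signs of $m\le2\sum_i|H_i|n_d(H_i)$ affine functions on $\R^d$. An arrangement of $m$ hyperplanes in $\R^d$ has at most $(2m+1)^d$ faces, which completes the induction.

(ii) The lower bound is Theorem~\ref{th:lower}. The upper bounds follow from Lemmas~\ref{lm:rank} and~\ref{lm:tame}.

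(iii) The upper bound counts all sign vectors. For the lower bound we iterate a two-branch map, a device familiar from deep networks \cite{Tel}. Let $S(x)=\Sgn(x)(|x|-1)_+$, and consider
$$u_1=S(t),\qquad u_{2i}=S(u_{2i-1}),\qquad u_{2i+1}=S(15u_{2i}-10u_{2i-1}),\qquad i=1,\dots,k.$$
The map $u_{2i-1}\mapsto u_{2i+1}$ is odd and equals $x\mapsto S(5x-15)$ on $[2,4]$. It sends each of $[2,4]$ and $[-4,-2]$ onto $[-4,4]$. So every choice of signs for $u_3,u_5,\dots,u_{2k+1}$ occurs at some $t\in[3,5]$ with all $|u_{2i+1}|\in[2,4]$. No coordinate of $u$ is then zero.

Let $A$ be unit lower triangular, with $A_{2i,2i-1}=-1$, $A_{2i+1,2i}=-15$, $A_{2i+1,2i-1}=10$ and no other nonzero entry below the diagonal. Let $e=(1,0,\dots,0)'$. We have found $2^k$ full vectors $s$, each with a time $t$ such that $\Sgn(A^{-1}(te-s))=s$.

Take $w_j=\eta^j$ and $b=We$, and let $K$ be symmetric with $K_{j,i}=\eta^jA_{j,i}$ for $i\le j$. Its interaction graph is $Z_k$. As $\eta\to0$, the matrix $W^{-1/2}KW^{-1/2}$ tends to the identity, so $K$ is positive definite for small $\eta>0$. Moreover $W^{-1}K\to A$, and so
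$$K^{-1}(tb-Ws)=(W^{-1}K)^{-1}(te-s)\longrightarrow A^{-1}(te-s).$$
By \eqref{eq:full}, $N\ge2^k$ for small $\eta$. We conclude by taking $k=\lfloor(p-1)/2\rfloor$.
\end{proof}

\end{document}
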